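\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Feasibility Condition for Periodic Tasks with Individual Reward Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider periodic tasks that share one processor in slotted time, start together, and have deadlines equal to their periods. Each task has nonnegative, nonincreasing marginal rewards and requires a minimum average reward. Hou and Kumar characterized the feasible requirements by a system of linear inequalities. We give a short, self-contained proof of their theorem, including its extension to mandatory parts. At a vertex of the relevant polytope, at most one action is performed in some but not all periods. If that action is spaced evenly, every interval is overloaded by less than one slot, and hence not at all. Ordinary earliest-deadline-first scheduling then suffices. For systems without mandatory parts, the same construction gives a deterministic on-line policy that fulfills every feasible system, whatever the periods. For such systems we also give short proofs of the two guarantees known for the greedy policy of Hou and Kumar.
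\end{abstract}

\section{Introduction}
\label{sec:intro}

Many real-time jobs are useful even when unfinished, and their value grows with the service they receive. When such jobs compete for a processor, it is natural to ask which average rewards can be promised to all tasks at once. Hou and Kumar \cite{HK} answered this for synchronous periodic tasks on one processor, with deadlines equal to periods and with increasing concave rewards. Their feasibility theorem says that only two obvious constraints matter: a job has at most one $i$th execution, and a slot holds at most one execution.

The difficulty lies in sufficiency. The proof in \cite{HK} shows, by total unimodularity, that the constraints define an integral polytope. It then realizes \emph{every} integer point by a modified earliest-deadline-first (EDF) rule, in which executions may move between periods but identical ones may not share a period. This side condition leads to a long analysis that repeatedly expands an interval and compares periods.

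In this paper, we realize only the \emph{vertices} of the polytope. At a vertex, all actions but at most one are performed either in every period or in none. We spread the exceptional action evenly over its periods. An interval of $L$ slots then has to hold fewer than $L+1$ executions, that is, at most $L$. Every execution is tied to a period in advance, so there is no side condition and ordinary EDF applies.

The proof uses no unimodularity, flow or matching theorem, and no result of \cite{HK}. The EDF property that it needs is proved in a few lines. Beyond elementary analysis, we use only the strong law of large numbers and the fact that a polytope is the convex hull of its vertices.

Since a best vertex can be found by sorting, the proof also yields an on-line policy. For systems without mandatory parts, this policy fulfills every feasible requirement, for arbitrary periods. The greedy policy of \cite{HK} was shown there to be optimal for equal periods and to be within a factor of two in general. We reprove both facts briefly.

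Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:feas} contains the whole proof of the feasibility theorem. Sections~\ref{sec:design} and~\ref{sec:online} treat on-line scheduling, and Section~\ref{sec:conc} concludes.

\section{Related Work}
\label{sec:related}

Aydin et al.\ \cite{Aydin} maximized the total reward of periodic tasks with concave reward functions. Hou and Kumar \cite{HK} replaced this objective by individual requirements. The model, the feasibility theorem, the plan of mixing one-frame schedules, the renumbering of executions, and the debts used below are all theirs. We know of no other published proof of their theorem. Our comparisons and theorem numbers refer to the arXiv version of \cite{HK}.

Baruah et al.\ \cite{Pfair} used integral flows to turn fluid schedules into slotted ones. Deng et al.\ \cite{Deng} used decompositions of substochastic matrices to find the capacity region of a switch with deadlines. That method can be adapted to the present problem, by spreading each action uniformly over the slots and applying the Birkhoff--von Neumann theorem. It leaves the combinatorial work to a general integrality theorem, applied to a matrix with one column per slot of the hyperperiod. Here a single floor function does the rounding.

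The tools we combine are classical. Liu and Layland \cite{LL} proved that EDF schedules periodic tasks of total utilization at most one. Lemma~\ref{lem:edf} is the unit-length case of the demand criterion for EDF (see Horn \cite{Horn}), with its usual proof. Lemma~\ref{lem:vertex} is the familiar structure of the fractional knapsack problem \cite{Dantzig}. Evenly spaced job patterns were used by Ramanathan \cite{Ram} for $(m,k)$-firm tasks. Our contribution is the observation that these fit together exactly: at a vertex, the total rounding error is below one slot.

Choosing work by debts and then passing it to a deadline scheduler appears in \cite{HKfading} for wireless traffic. Du and de Veciana \cite{DV} did the same for multicore systems and obtained efficiency ratios, also for unequal periods. Our analysis of debts is Blackwell's approachability argument \cite{Blackwell}. Our factor-two proof follows the standard charging argument for greedy algorithms, as in \cite{FNW}.

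\section{System Model}
\label{sec:model}

A finite set $S$ of tasks shares one processor, which executes at most one job in each slot. Task $X$ has an integer period $\tau_X\ge1$. Starting at time $0$, it releases one job per period, and the job expires when that period ends. Let $T$ be the least common multiple of the periods. Time is divided into \emph{frames} of $T$ slots, each containing $N_X:=T/\tau_X$ periods of $X$.

The $i$th execution of a job of $X$ is called the \emph{action} $(X,i)$, for $1\le i\le\tau_X$. It earns the reward $r_X^i$, where
\[
r_X^1\ge r_X^2\ge\dots\ge r_X^{\tau_X}\ge0 .
\]
We allow idle slots. This changes nothing, since executing an arbitrary job in an idle slot lowers no reward.

Let $s_X(k)$ be the reward that $X$ earns in the first $k$ frames. Its \emph{average reward} is $q_X:=\liminf_{k\to\infty}s_X(k)/k$. The reward in one frame is bounded, so taking the limit over all slots would give the same value. Each task has a requirement $q_X^*$.

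\begin{definition}
A policy, possibly randomized, \emph{fulfills} the system if, with probability one, $q_X\ge q_X^*$ for all $X\in S$. The system is \emph{feasible} if some policy fulfills it.
\end{definition}

\subsection{Mandatory Parts}

In the imprecise computation model, every job of $X$ must receive at least $m_X\le\tau_X$ slots. Only the rewards $r_X^i$ with $i>m_X$ count, and their average must be at least $\hat q_X^*$. In \cite{HK} this is encoded by giving each mandatory execution a symbolic, infinitely large reward $M$, and setting $q_X^*=N_Xm_XM+\hat q_X^*$. Corollary~\ref{cor:mand} covers this case. Everywhere else, rewards are real numbers and there are no mandatory parts.

\section{Feasibility Analysis}
\label{sec:feas}

Let $f_X^i$ stand for the average number of times per frame that action $(X,i)$ is taken. The conditions of \cite{HK} are
\begin{align}
&R_X(f):=\textstyle\sum_i f_X^ir_X^i\ge q_X^* &&\text{for all }X,\label{c1}\\
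&0\le f_X^i\le N_X &&\text{for all }X,i,\label{c2}\\
&\textstyle\sum_{X,i}f_X^i\le T.\label{c3}
\end{align}
Write $P$ for the polytope defined by \eqref{c2} and \eqref{c3}. We begin with necessity.

\begin{lemma}\label{lem:nec}
If the system is feasible, some $f\in P$ satisfies \eqref{c1}.
\end{lemma}
\begin{IEEEproof}
Fix a run in which all requirements are met. Count each action in the first $k$ frames and divide by $k$. This gives a point $f(k)\in P$ with $R_X(f(k))=s_X(k)/k$. As $P$ is compact, the sequence has a limit point $f\in P$, and $R_X(f)\ge q_X\ge q_X^*$ for all $X$.
\end{IEEEproof}

For sufficiency, we describe the vertices of $P$ and then schedule them. Call a coordinate $n_X^i$ of a point $n\in P$ \emph{partial} if $0<n_X^i<N_X$. Call $n$ \emph{basic} if it is an integer vector with at most one partial coordinate.

\begin{lemma}\label{lem:vertex}
Every vertex of $P$ is basic.
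\end{lemma}
\begin{IEEEproof}
If two coordinates were partial, we could shift a small amount between them, in either direction, without leaving $P$. So at most one is partial, and the others are integers. If one is partial, then \eqref{c3} is tight, since otherwise that coordinate alone could move in either direction. Hence it is an integer too.
\end{IEEEproof}

A \emph{request} asks for one slot within a given interval of slots, its \emph{window}. The last slot of the window is its \emph{deadline}. A request is \emph{pending} in a slot of its window if it has not been served earlier. In each slot, EDF serves a pending request with the earliest deadline, if there is one.

\begin{lemma}\label{lem:edf}
If every interval $I$ of slots contains the windows of at most $|I|$ requests, then EDF serves all requests.
\end{lemma}
\begin{IEEEproof}
Suppose a request with deadline $t$ is missed. Let $I$ be the longest interval ending at $t$ in which every slot serves a request with deadline at most $t$. By the EDF rule, $I$ contains the window of the missed request. It also contains the window of each request served in $I$. Otherwise that request would be pending in the slot just before $I$, and $I$ could be extended. So $I$ contains the windows of $|I|+1$ requests, a contradiction.
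\end{IEEEproof}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:basic}
For every basic $n\in P$, there is a schedule of one frame in which each task $X$ earns at least $R_X(n)$.
\end{lemma}
\begin{IEEEproof}
For each action $(X,i)$, put $p=n_X^i/N_X\in[0,1]$. In the $j$th period of $X$, for $1\le j\le N_X$, issue
\begin{equation}\label{eq:space}
\lfloor jp\rfloor-\lfloor(j-1)p\rfloor\in\{0,1\}
\end{equation}
requests labeled $(X,i)$, with that period as the window. Over the frame these add up to $n_X^i$ requests.

Take an interval of $L$ slots. The periods of $X$ that it contains are consecutive, and their number $h$ is at most $L/\tau_X$. By telescoping \eqref{eq:space}, they carry exactly $hp$ requests labeled $(X,i)$ if $p\in\{0,1\}$, and fewer than $hp+1$ in any case. Moreover $hp\le Ln_X^i/T$. Since at most one action has $p\notin\{0,1\}$, the number of requests with windows in the interval is strictly less than
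\[
1+\frac LT\sum_{X,i}n_X^i\;\le\;L+1 .
\]
Being an integer, it is at most $L$. By Lemma~\ref{lem:edf}, EDF serves every request.

Execute the job of $X$ whenever a request of $X$ is served. A job whose requests have indices $i_1<\dots<i_c$ then earns
\begin{equation}\label{eq:renumber}
r_X^1+\dots+r_X^c\;\ge\; r_X^{i_1}+\dots+r_X^{i_c}.
\end{equation}
Summing over the jobs of $X$ gives at least $R_X(n)$.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 4]{HK}}]\label{thm:main}
A system is feasible if and only if some $f$ satisfies \eqref{c1}--\eqref{c3}.
\end{theorem}
\begin{IEEEproof}
Necessity is Lemma~\ref{lem:nec}. Conversely, write $f$ as a convex combination of vertices of $P$. Independently in each frame, draw a vertex $n$ with these weights as probabilities. It is basic by Lemma~\ref{lem:vertex}, so we can run its schedule from Lemma~\ref{lem:basic}. By the strong law of large numbers, with probability one,
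\[
q_X\ge \mathbb{E}[R_X(n)]=R_X(f)\ge q_X^*
\]
for every $X$.
\end{IEEEproof}

The same argument handles mandatory parts. The condition below is what \eqref{c1}--\eqref{c3} say when the symbolic reward $M$ is used.

\begin{corollary}\label{cor:mand}
A system with mandatory parts is feasible if and only if some $f\in P$ has, for every $X$, both $f_X^i=N_X$ for all $i\le m_X$ and $\sum_{i>m_X}f_X^ir_X^i\ge\hat q_X^*$.
\end{corollary}
\begin{IEEEproof}
The limit point in Lemma~\ref{lem:nec} has these properties. Conversely, a coordinate of $f$ that equals its upper bound does so at every vertex of positive weight. By \eqref{eq:space}, every job of $X$ therefore has requests with indices $1,\dots,m_X$, and its mandatory part is completed. Inequality \eqref{eq:renumber} remains true with the first $m_X$ terms removed from both sides. The proof of Theorem~\ref{thm:main} thus applies to the optional rewards.
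\end{IEEEproof}

\begin{example}
Lemma~\ref{lem:basic} needs its hypothesis in order to use \eqref{eq:space}. Let $\tau_A=\tau_B=1$ and $\tau_C=3$. Take $n_A^1=n_B^1=1$, with all other coordinates zero. This is an integer point of $P$ with two partial coordinates, and \eqref{eq:space} makes both $A$ and $B$ ask for the third slot. Passing to vertices removes such collisions.
\end{example}

\section{Designing Scheduling Policies}
\label{sec:design}

The policy of Theorem~\ref{thm:main} is randomized and needs a decomposition of $f$. Both can be avoided by using debts. Let $\tilde q_X(k)$ be the reward of $X$ in frame $k$. Starting from any nonnegative vector $d(0)$, for instance zero, define
\[
d_X(k)=\max\{0,\;d_X(k-1)+q_X^*-\tilde q_X(k)\}.
\]

\begin{lemma}\label{lem:debt}
Suppose that $d(k-1)\cdot\tilde q(k)\ge d(k-1)\cdot q^*$ in every frame $k$. Then $s_X(k)\ge kq_X^*-O(\sqrt k)$ for all $X$, so the system is fulfilled.
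\end{lemma}
\begin{IEEEproof}
Rewards in a frame are bounded, so $\|q^*-\tilde q(k)\|^2\le C$ for a constant $C$, in the Euclidean norm. By the hypothesis,
\[
\|d(k)\|^2\le\|d(k-1)+q^*-\tilde q(k)\|^2\le\|d(k-1)\|^2+C .
\]
Thus $d_X(k)=O(\sqrt k)$. The recursion also gives $d_X(k)\ge kq_X^*-s_X(k)$.
\end{IEEEproof}

Within a frame, write $d$ for the debts at its start and $\tilde q$ for its rewards. Give action $(X,i)$ the \emph{weight} $w_X^i:=d_Xr_X^i$, so that $w\cdot f=\sum_Xd_XR_X(f)$.

\section{On-Line Scheduling Policies}
\label{sec:online}

The following policy, which we call \emph{Sorted EDF}, does three things in each frame.
\begin{enumerate}
\item Sort the actions by nonincreasing weight.
\item Start with a budget of $T$. In sorted order, set $n_X^i$ to the smaller of $N_X$ and the remaining budget, and deduct it from the budget.
\item Run the schedule of Lemma~\ref{lem:basic} for $n$.
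\end{enumerate}
The vector $n$ is basic by construction. The policy sorts $\sum_X\tau_X$ numbers once per frame. In each slot it needs $O(|S|)$ operations, since it only has to count the unserved requests of each current job.

\begin{theorem}\label{thm:sorted}
Sorted EDF fulfills every feasible system without mandatory parts, for arbitrary periods.
\end{theorem}
\begin{IEEEproof}
Take $f\in P$ satisfying \eqref{c1}. Step~2 uses the whole budget, since the bounds $N_X$ of a single task already add up to $T$. Let $\lambda\ge0$ be the weight of the last action that receives a positive amount. Heavier actions have $n_X^i=N_X$ and lighter ones have $n_X^i=0$. Hence $(w_X^i-\lambda)(n_X^i-f_X^i)\ge0$ for every action. Summing gives
\begin{equation}\label{eq:knap}
w\cdot n-w\cdot f\ge\lambda\Big(T-\sum_{X,i}f_X^i\Big)\ge0 .
\end{equation}
By Lemma~\ref{lem:basic}, $d\cdot\tilde q\ge w\cdot n\ge w\cdot f\ge d\cdot q^*$. Lemma~\ref{lem:debt} applies.
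\end{IEEEproof}

The \emph{Greedy Maximizer} of \cite{HK} instead executes, in each slot, a job whose next action has the largest weight. The next theorem recovers Theorems~8 and~9 of \cite{HK}, without their assumption of strict feasibility.

\begin{theorem}\label{thm:greedy}
Consider a system without mandatory parts. The Greedy Maximizer fulfills the requirements $q^*$ if either
\begin{enumerate}
\item[(a)] all periods are equal and $q^*$ is feasible, or
\item[(b)] $2q^*$ is feasible.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix a frame. Let $g_t$ be the weight of the action taken in slot $t$, and let $G=\sum_tg_t=d\cdot\tilde q$. By Lemma~\ref{lem:debt}, it suffices to show that $G\ge d\cdot q^*$.

(a) Here every $N_X$ is $1$. The weights of each task are nonincreasing in $i$, so the policy takes $T$ heaviest actions. This is the vector $n$ of Step~2, for a suitable order of ties. By \eqref{eq:knap}, $G=w\cdot n\ge d\cdot q^*$.

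(b) Take $f\in P$ with $R_X(f)\ge2q_X^*$ for all $X$. Write $w\cdot f$ as the sum of the terms $w_X^if_X^i/N_X$, one for each action $(X,i)$ and each period $W$ of $X$ in the frame. The terms for which $(X,i)$ is taken in $W$ add up to at most $G$, because $f_X^i\le N_X$.

If $(X,i)$ is not taken in $W$, then the next action of $X$ has index at most $i$ throughout $W$. So $g_t\ge w_X^i$ in all $\tau_X$ slots of $W$, and the term is at most $(f_X^i/T)\sum_{t\in W}g_t$. By \eqref{c3}, these terms also add up to at most $G$. Therefore $2G\ge w\cdot f\ge2d\cdot q^*$.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conc}

We have given a short proof of the feasibility theorem of Hou and Kumar. When all work is mandatory, that theorem reduces to the classical fact that utilization at most one is schedulable, so any proof must establish at least this much. Our proof adds two steps to the usual EDF argument for that fact: a vertex has at most one partial action, and spacing that action evenly costs less than one slot. For systems without mandatory parts, the same two steps give an on-line policy that fulfills every feasible system.

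\end{document}
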